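# Dimension-free margins in Slater's constraint qualification for conic programs

Claude

*Autonomous unpublished manuscript*

In this paper we ask how firmly a generalized Slater condition can be made to hold, or to fail, by a small change in the data of the conic program

(P) $\quad \mu=\inf\{\langle c,x\rangle : Ax=b,\ x\in K\}$.

The spaces are Hilbert spaces, $A$ is measured in the operator norm, and the data have norm at most one. Let $K$ be a finite dimensional symmetric cone, as in linear, second-order cone and semidefinite programming. We show that within distance $\varepsilon\le1$ of every instance there is another, possibly infeasible, whose distance to ill-posedness is at least $\gamma\varepsilon^2$. The constant $\gamma>0$ depends neither on the cone nor on the numbers of variables and constraints. The exponent 2 is optimal for this class of cones, and no dimension-free bound holds for general convex cones. For the positive cone of a separable $L^2$ space and a separable constraint space we obtain the bound $\gamma\varepsilon^2/\sqrt{\log(e/\varepsilon)}$. The main tool is a quantitative substitute for local compactness, which a small perturbation creates.

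*Key words:* Constraint qualifications, Slater's condition, distance to ill-posedness, symmetric cones, infinite programs, closure of sums of cones, volume ratio.

## 1. Introduction

Jeyakumar and Wolkowicz [11] obtain Lagrange multipliers for infinite convex programs from the closedness of a sum of two cones. Their Lemma 2.2 offers two ways to secure closedness for cones: an interiority condition and a positive angle. The first leads to their constraint qualification

(CQ5) $\quad \operatorname{cone}(A(K)-b)$ is a closed subspace, with $b\in A(K)$.

They also trace the success of the weaker quasi relative interior condition of [4] to local compactness. These conditions are qualitative. A large finite program is locally compact, but with constants that deteriorate as it grows. We study what survives uniformly in the dimension.

The natural yardstick is due to Renegar [15, 16]. The *distance to ill-posedness* $\Delta(d)$ of the data $d=(A,b,c)$ is the infimum of the sizes of the perturbations that change the feasibility status of (P) or of its dual. The *condition number* is $\|d\|/\Delta(d)$. It controls the size of solutions and multipliers and the sensitivity of the optimal value.

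In finite dimensions, closedness of $A(K)$ and Slater's condition for feasible programs are generic [5, 8]. Quantitative forms of this come from the smoothed analysis of linear programs [7] and the average case analysis for general cones [2]. Their bounds on the condition number grow with the dimension.

For Gaussian perturbations this growth is unavoidable. Take $K=\mathbb R^n_+$ and a standard Gaussian matrix with $n/2$ rows. By Wendel's theorem [20], each of the two margins defined in Section 2 vanishes with probability $1/2$. By concentration both are $O(1)$ in probability, while the matrix has norm of order $\sqrt n$. The usual deterministic remedy, a tilt of size $\varepsilon$ towards the identity of a symmetric cone of rank $r$, guarantees a margin of order $\varepsilon/\sqrt r$. We are not aware of an earlier dimension-free bound for these cones in their Euclidean norms.

Our main result, Theorem 4.2, gives one. *Every program over a finite dimensional symmetric cone is within relative distance $\varepsilon$ of a program with condition number $O(\varepsilon^{-2})$, with an absolute constant.* Thus the nearby program is either stably infeasible, or satisfies (CQ5) together with all its neighbours. In the second case multipliers exist for every continuous convex objective [11, Theorem 5.1]. If the ratio of constraints to variables stays away from 0 and 1, feasibility can also be preserved (Corollary 4.1).

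The proof has two steps. We first perturb $A$ so that a substitute for local compactness holds, on the primal or the dual side, with a constant of order $\varepsilon$. In finite dimensions this adapts Szarek's volume ratio proof [17, 18] of Kashin's theorem [12]; the point is to carry it out near an arbitrary operator with only a linear loss in $\varepsilon$. We then make a rank one correction, of the kind used in [16], which costs a second factor $\varepsilon$.

Section 2 contains the definitions and the volume estimates. Section 3 introduces the substitutes for local compactness. Section 4 treats symmetric cones and gives two examples that limit any improvement. Section 5 treats infinite programs over $L^2_+$, where volumes are not available and another argument is needed. Section 6 summarizes the results and lists what is left open.

## 2. Preliminaries and volume estimates

Throughout, $X$ and $Y$ are nonzero real Hilbert spaces with norm $|\cdot|$ and closed unit ball $B$. The operator norm is $\|\cdot\|$, and $(y\otimes w)x=\langle w,x\rangle y$. The letters $\gamma$ and $C$ denote positive absolute constants that may change from line to line.

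Let $K\subset X$ be a nonzero closed convex cone, and let $K^+=\{s:\langle s,x\rangle\ge0\ \forall x\in K\}$. The dual of (P) is

(D) $\quad \sup\{\langle b,y\rangle : c-A^*y\in K^+\}$.

We measure data by $\|d\|=\max(\|A\|,|b|,|c|)$. The two *margins* of $A$ are
$$\alpha(A)=\inf\{|Ax|:x\in K,\ |x|=1\},\qquad \beta(A)=\sup\{r\ge0: rB\subset A(K\cap B)\},$$
and we put $\rho(A)=\max(\alpha(A),\beta(A))$. They quantify the angle condition and the interiority condition, respectively.

Except in Example 4.2, $K$ is *self-dual*, i.e., $K^+=K$. Then each $z\in X$ splits as $z=z_+-z_-$ with orthogonal $z_\pm\in K$, and $|z_-|=\operatorname{dist}(z,K)$. Also $|x+x'|\ge|x|$ for $x,x'\in K$.

**Lemma 2.1.** (a) $\beta(A)=\inf_{|y|=1}|(A^*y)_-|$.

(b) *$\alpha(A)\ge r$ if and only if $rB\subset A^*B+K$.*

(c) *The functions $\alpha$ and $\beta$ are 1-Lipschitz.*

(d) *If $\rho(A)>0$, then $A(K)$ and $K+\ker A$ are closed.*

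**Proof.** The sets $A(K\cap B)$ and $A^*B+K$ are closed and convex. The support function of the first, at $-y$, is $|(A^*y)_-|$. That of the second, at $-x$, is $|Ax|$ if $x\in K$ and $+\infty$ otherwise. This gives (a) and (b), and (c) follows. In (d), either $A(K)=Y$, or bounded subsets of $A(K)$ have bounded preimages in $K$ and weak compactness applies. Finally, $K+\ker A=A^{-1}(A(K))$. □

A finite dimensional self-dual cone is *symmetric* if its linear automorphisms act transitively on its interior. For $u\in\operatorname{int}K$ with $|u|=1$, define
$$[-u,u]=\{z:u\pm z\in K\},\qquad |s|_u=\max\{\langle s,z\rangle:z\in[-u,u]\}.$$
Since $\langle u+z,u-z\rangle\ge0$ on $[-u,u]$, this interval lies in $B$. Hence
$$|s|_u\le|s|\quad(s\in X),\qquad |x|_u=\langle u,x\rangle\quad(x\in K).\tag{2.1}$$
Let $U\supset B$ be the unit ball of $|\cdot|_u$. We shall use the estimate $k^{-k/2}\le\operatorname{vol}B\le(2\pi e/k)^{k/2}$ in dimension $k$. The next lemma is known for the $\ell_1$ and trace norms [17, 18].

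**Lemma 2.2.** *There is an absolute constant $V$ such that every symmetric cone of dimension $n$ has an interior unit vector $u$ with $\operatorname{vol}U\le V^n\operatorname{vol}B$.*

**Proof.** First let $K$ be irreducible. Up to isometry it is the cone of squares of a simple Euclidean Jordan algebra with the trace inner product. If its rank $r$ exceeds 3, this algebra consists of the real, complex or quaternionic Hermitian matrices of order $r$ [9, Chapters III and V].

Let $u$ be the identity divided by $\sqrt r$. The support function of $U$ is $\sqrt r\,\|\cdot\|_{\rm sp}$, where $\|\cdot\|_{\rm sp}$ is the largest absolute value of an eigenvalue. For a standard Gaussian vector $g$ we have
$$\sqrt r\,\mathbb E\|g\|_{\rm sp}\le C\sqrt n.$$
For $r\le3$ this follows from $\|g\|_{\rm sp}\le|g|$. For $r>3$ it follows from the standard bound $\mathbb E\|g\|_{\rm sp}\le C\sqrt r$ (see [6]) and $n\ge r^2/2$. By Urysohn's inequality [13], $(\operatorname{vol}U/\operatorname{vol}B)^{1/n}$ is at most the spherical mean of the support function, and so at most $C$. Therefore
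$$\int_X e^{-\sqrt n|s|_u}\,ds=n!\,n^{-n/2}\operatorname{vol}U\le C^n.\tag{2.2}$$

In general, $K$ is an orthogonal product of irreducible cones, with dimensions $n_j$ and vectors $u_j$ as above. Put $u=(\sqrt{n_j/n}\,u_j)_j$. Then $|u|=1$ and $\sqrt n|s|_u=\sum_j\sqrt{n_j}|s_j|_{u_j}$. The integral in (2.2) factors, so it is again at most $C^n$. It is at least $e^{-n}\operatorname{vol}(\sqrt n\,U)$, and the result follows. □

**Lemma 2.3.** *For each $0<\theta<1$ there is $\eta=\eta(\theta)\in(0,1]$ with the following property. Let $K$ and $u$ be as in Lemma 2.2, $m=\dim Y\le n$, $\|A\|\le1$ and $0<\varepsilon\le1$. Put*
$$T=A+\frac{\varepsilon}{4\sqrt n}\,G,$$
*where $G$ has independent standard Gaussian entries. With probability at least $1-3e^{-2n}$, we have $\|T-A\|\le\varepsilon$ and:*

(a) *if $m\ge\theta n$, then $\eta\varepsilon|x|\le|Tx|+|x|_u$ for all $x$;*

(b) *if $m\le(1-\theta)n$, then $\eta\varepsilon|y|\le|T^*y|_u$ for all $y$.*

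**Proof.** The event $\|G\|>4\sqrt n$ has probability at most $e^{-2n}$ [6]. We bound the probabilities that (a) or (b) fails outside this event. Since $B\subset U$, a comparison of volumes gives

$$\text{a subset of } tU \text{ with mutual distances greater than } t \text{ has at most } (3V)^n \text{ points.}\tag{2.3}$$

(a) By (2.3), the set of unit vectors in $\eta\varepsilon U$ has an $\eta\varepsilon$-net of at most $(3V)^n$ of its points. If (a) fails, then $|Tx'|\le3\eta\varepsilon$ at some net point $x'$, because $\|T\|\le2$. For fixed $x'$, the vector $Tx'$ is Gaussian with covariance $\varepsilon^2I/(16n)$. Bounding its density by the maximum value, we get
$$\mathbb P(|Tx'|\le3\eta\varepsilon)\le(20\eta\sqrt{n/m})^m.$$
For small $\eta(\theta)$ the total probability is at most $(3V)^n(20\eta/\sqrt\theta)^{\theta n}\le e^{-2n}$.

(b) A unit vector that violates (b) belongs to the deterministic set
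$$S=\{y:|y|=1,\ |A^*y|_u\le2\varepsilon\}.$$
Give $Y$ the norm $N(y)=\max(|y|,|A^*y|/\varepsilon)$, so that $|T^*y|\le2\varepsilon N(y)$. By (2.3), applied to $A^*S\subset2\varepsilon U$, the set $S$ is covered by at most $(3V)^n$ balls of $N$-radius 2. Each contains at most $(5/\eta)^m$ points with mutual $N$-distances greater than $\eta$. So $S$ has an $\eta$-net, for $N$, of at most $(3V)^n(5/\eta)^m$ of its points.

If (b) fails, then $T^*y'\in3\eta\varepsilon U$ at some net point $y'$. By the density bound, this has probability at most $(20\eta V)^n$ for each $y'$. The total is at most $(300V^2\eta^\theta)^n\le e^{-2n}$ for small $\eta(\theta)$. □

## 3. The constraint qualifications

In this section $K$ is any self-dual cone in a Hilbert space. For $u\in K$, let
$$h_u(s)=\sup\{-\langle s,z\rangle: |z|\le1,\ u+z\in K\}.$$
This function is 1-Lipschitz, and
$$h_u(s)\le|s_-|+\langle u,s_+\rangle.\tag{3.1}$$
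For $u$ as in Lemma 2.2 we also have $h_u(s)\ge|s|_u$.

**Definition 3.1.** For an operator $T:X\to Y$, a vector $u\in K$ and $\delta>0$, we consider the conditions

(Q1) $\quad \delta|x|\le|Tx|+\langle u,x\rangle\quad\forall x\in K$,

(Q2) $\quad \delta|y|\le h_u(T^*y)\quad\forall y\in Y$.

Condition (Q1) implies that $K\cap\ker T$ has a bounded base, and so is weakly locally compact. Condition (Q2) is its dual counterpart. It says that $T(K\cap(u+B))$ contains the ball of radius $\delta$ about $Tu$. Neither condition implies $\rho(T)>0$, but a rank one correction achieves this.

**Proposition 3.1.** *Let $\|T\|\le2$, $0<\delta\le1\le L$ and $|u|\le L$.*

(a) *Under* (Q1) *there is $T'$ with $\|T'-T\|\le\delta/2$ such that $\beta(T')\ge\delta/4$ or $\alpha(T')\ge\delta^2/(10L)$.*

(b) *Under* (Q2) *there is $T'$ with $\|T'-T\|\le\delta/2$ such that $\alpha(T')\ge\delta/4$ or $\beta(T')\ge\delta^2/(34L)$.*

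**Proof.** (a) If $\beta(T)\ge\delta/4$, take $T'=T$. Otherwise choose a unit vector $y$ with $|(T^*y)_-|<\delta/4$, and put
$$T'=T+y\otimes\Big((T^*y)_-+\frac{\delta}{4L}u\Big).$$
Then $\|T'-T\|\le\delta/2$ and $T'^*y=(T^*y)_++\delta u/(4L)$. So $\langle u,x\rangle\le(4L/\delta)|T'x|$ on $K$. By (Q1),
$$\tfrac12\delta|x|\le|T'x|+\langle u,x\rangle\le(5L/\delta)|T'x|\qquad(x\in K).$$

(b) If $\alpha(T)\ge\delta/4$, take $T'=T$. Otherwise choose a unit vector $x\in K$ with $|Tx|<\delta/4$, and put
$$z=x+\frac{\delta}{8L}u,\qquad T'=T-\frac{Tz\otimes z}{|z|^2}.$$
Then $1\le|z|\le2$, $\|T'-T\|\le\delta/2$ and $T'z=0$. Every $s=T'^*y$ is orthogonal to $z$, so
$$\frac{\delta}{8L}\langle u,s_+\rangle\le\langle z,s_+\rangle=\langle z,s_-\rangle\le2|s_-|.$$
By (Q2) and (3.1), $\tfrac12\delta|y|\le h_u(s)\le(17L/\delta)|s_-|$. Now apply Lemma 2.1(a). □

To pass from operators to programs, we attach to $d=(A,b,c)$ the operators
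$$P_d(x,\tau)=Ax-\tau b,\qquad D_d(x,\tau)=(Ax,\langle c,x\rangle+\tau).$$
Their margins are taken with respect to $K\times\mathbb R_+$.

**Proposition 3.2.** (a) *If $\beta(P_d)>0$, then* (P) *is feasible and satisfies* (CQ5). *If $\alpha(P_d)>0$, then* (P) *is infeasible.*

(b) *If $\alpha(D_d)>0$, then* (D) *is feasible. If $\beta(D_d)>0$, then* (D) *is infeasible.*

(c) $\Delta(d)\ge\frac12\min(\rho(P_d),\rho(D_d))$.

(d) *$\beta(P_d)\ge\beta(D_d)$ and, if $|c|\le2$, $\alpha(D_d)\ge\frac14\min(\alpha(P_d),1)$.*

**Proof.** (a) If $\beta(P_d)>0$, every $v\in Y$ has the form $Ax-\tau b$ with $x\in K$, $\tau\ge0$. Taking $v=b$ gives a feasible point $\hat x$. For general $v$ we get $v=A(x+\hat x)-(\tau+1)b\in\operatorname{cone}(A(K)-b)$. For the second claim, note that a feasible $x$ has $P_d(x,1)=0$.

(b) If $\alpha(D_d)>0$, Lemma 2.1(b) gives $(y,t)$ with $D_d^*(y,t)\in(0,1)+K\times\mathbb R_+$. Then $t\ge1$ and $c+A^*y/t\in K$. If $\beta(D_d)>0$, some $x\in K$ has $Ax=0$ and $\langle c,x\rangle<0$.

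(c) A change of size $r$ in $d$ changes each operator by at most $2r$. Use (a), (b) and Lemma 2.1(c).

(d) The first inequality follows by projecting onto $Y$. For the second, let $a=\min(\alpha(P_d),1)>0$ and $w=|D_d(x,\tau)|$, where $x\in K$, $\tau\ge0$. Then $|x|\le w/a$ and $\tau\le w+2|x|$. □

## 4. Dimension-free margins I

We now treat finite programs, beginning with the homogeneous system.

**Theorem 4.1.** *Let $K$ be a symmetric cone, $n=\dim X$, $m=\dim Y$, $\|A\|\le1$ and $0<\varepsilon\le1$. Then there is $T$ with*
$$\|T-A\|\le\varepsilon,\qquad\rho(T)\ge\gamma\varepsilon^2.$$
*More precisely:*

(a) *if $m\ge n/3$, we can have $\beta(T)\ge\gamma\varepsilon$ or $\alpha(T)\ge\gamma\varepsilon^2$;*

(b) *if $m\le2n/3$, we can have $\alpha(T)\ge\gamma\varepsilon$ or $\beta(T)\ge\gamma\varepsilon^2$.*

**Proof.** If $m>n$, write $A=W(A^*A)^{1/2}$ with an isometry $W$. Then $\alpha(A+\varepsilon W)\ge\varepsilon$.

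If $m\le n$, apply Lemma 2.3 with $\theta=1/3$ and with $\varepsilon/2$ in place of $\varepsilon$. Since $3e^{-2n}<1$, we obtain an operator within $\varepsilon/2$ of $A$ that satisfies (Q1) in case (a) and (Q2) in case (b), with $|u|=1$ and $\delta=\eta\varepsilon/2$. Proposition 3.1 finishes the proof. □

**Theorem 4.2.** *Let $K$ be a symmetric cone, $\|d\|\le1$ and $0<\varepsilon\le1$. Then there are data $d'$ with*
$$\|d'-d\|\le\varepsilon,\qquad\Delta(d')\ge\gamma\varepsilon^2.$$
*Moreover, either all programs* (P) *with data within $\gamma\varepsilon^2$ of $d'$ satisfy* (CQ5), *or all of them are infeasible.*

**Proof.** By Proposition 3.2 and a rescaling of $\varepsilon$, it suffices to make both $\rho(P_d)$ and $\rho(D_d)$ at least $\gamma\varepsilon^2$ by a change of size $C\varepsilon$, for $\varepsilon$ below an absolute constant. The cone $K\times\mathbb R_+$ is symmetric. All data that occur have norm at most 2, so Theorem 4.1 applies to $P_d/3$ and $D_d/3$.

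Every perturbation of $P_d$ has the form $P_{d'}$. A perturbation $T$ of $D_d$, of size at most $3\varepsilon$, can be brought to the form $D_{d'}$ as follows. Write $e$ for $(0,1)$ in both spaces. Then $Te=e+f$ with $|f|\le3\varepsilon$, and $(I+f\otimes e)^{-1}T$ maps $e$ to $e$. It therefore equals some $D_{d'}$, with $\|d'-d\|\le C\varepsilon$, and its margins are at least half of those of $T$.

Suppose that $m\ge(n+1)/3$, and apply Theorem 4.1(a) to $P_d$. If the outcome is $\alpha(P_{d'})\ge\gamma\varepsilon^2$, then Proposition 3.2(d) bounds $\alpha(D_{d'})$ and we are done. Otherwise $\beta(P_{d'})\ge\gamma\varepsilon$. We then apply Theorem 4.1 to $D_{d'}$, with a multiple of $\varepsilon$ so small that $\beta(P_{d'})$ is at most halved. This multiple is absolute.

If $m<(n+1)/3$, then $m+1\le2(n+1)/3$, and we apply Theorem 4.1(b) to $D_d$. If $\beta(D_{d'})\ge\gamma\varepsilon^2$, then Proposition 3.2(d) bounds $\beta(P_{d'})$. Otherwise $\alpha(D_{d'})\ge\gamma\varepsilon$, and we apply Theorem 4.1 to $P_{d'}$ with a small multiple of $\varepsilon$, as before. □

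Theorem 4.2 may turn a feasible program into an infeasible one. Under a restriction on $m/n$, an explicit random perturbation avoids this.

**Corollary 4.1.** *In the setting of Lemma 2.3, with probability at least $1-3e^{-2n}$, we have $\|T-A\|\le\varepsilon$ and the following.*

(a) *Let $m\le(1-\theta)n$ and $Ax_0=b$ with $x_0\in K\cap B$. Then $b'=T(x_0+\varepsilon u)$ satisfies*
$$|b'-b|\le3\varepsilon,\qquad b'+\eta\varepsilon^2B\subset T(K\cap3B).$$

(b) *Let $m\ge\theta n$ and $c-A^*y_0\in K$ with $y_0\in B$. Then $c'=c+(T-A)^*y_0+\varepsilon u$ satisfies*
$$|c'-c|\le2\varepsilon,\qquad c'+\eta\varepsilon^2B\subset T^*(2B)+K.$$

**Proof.** In terms of support functions, Lemma 2.3(b) says that $T[-u,u]\supset\eta\varepsilon B$. Also $x_0+\varepsilon u+\varepsilon[-u,u]\subset K\cap3B$. This proves (a). Likewise, Lemma 2.3(a) and (2.1) give $T^*B+K-u\supset\eta\varepsilon B$, which proves (b). □

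The first example shows that the exponent 2 is optimal in both theorems. We write $S^q$ for the real symmetric matrices of order $q$ with the Frobenius norm, and $Q$ for the orthogonal projection onto the subspace $S^q_0$ of matrices with trace zero.

**Example 4.1.** *Let $0<\varepsilon\le1/2$ and $\lambda=\sqrt{2\log(1/\varepsilon)}$. Let $q$ be large in terms of $\varepsilon$, and put $n=q^2$, $u=(1,\dots,1)/\sqrt n$,*
$$K=\mathbb R^n_+\times S^q_+,\qquad Y=\mathbb R\times S^q_0,\qquad A(x,W)=(\langle u,x\rangle,QW).$$
*Then $\|A\|=1$, and all data $d'=(T,b',c')$ within $\varepsilon$ of $(A,0,0)$ satisfy $\rho(T)\le C\lambda\varepsilon^2$ and $\Delta(d')\le C\lambda\varepsilon^2$.*

**Proof.** We find unit vectors $z\in K$ and $y\in Y$ with
$$|Tz|\le\delta,\qquad|(T^*y)_-|\le\delta,\qquad|\langle b',y\rangle|\le\delta,\qquad\text{where }\delta=C\lambda\varepsilon^2.\tag{4.1}$$
This bounds $\rho(T)$. It also bounds $\Delta(d')$. Indeed, replacing $T$ by $T+(tb'-Tz)\otimes z$, with small $t>0$, makes (P) feasible. Replacing $T$ by $T+y\otimes(T^*y)_-$ and $b'$ by $b'-2\delta y$ makes it infeasible.

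Let $E=T-A$, and write $E(x,0)=(\langle a,x\rangle,\sum_ix_iB_i)$. We shall use the scalar inequality
$$(r-2\lambda)_+^2\le e^{\lambda r-2\lambda^2}\qquad(r\in\mathbb R),\tag{4.2}$$
which holds because $\lambda\ge1$.

*The vector $z$.* Let $p=\varepsilon^4$. Let the $x_i$ be independent, equal to $(pn)^{-1/2}$ with probability $p$ and to 0 otherwise. Then $|\mathbb Ex|=\varepsilon^2$, and $|x|\to1$ in probability as $q\to\infty$. Put
$$Z=\sum_i(x_i-\mathbb Ex_i)B_i,\qquad\sigma=\varepsilon/\sqrt q.$$
For a unit vector $v\in\mathbb R^q$,
$$\sum_i|B_iv|^2=\sum_{j=1}^q\sum_i\langle B_i,e_jv^{\mathsf T}\rangle^2\le\varepsilon^2q.$$
So the summands $M_i$ of $\lambda Z/\sigma$ are independent and centred, with $\sum_i\mathbb EM_i^2\preceq\lambda^2I$ and $\|M_i\|\le\lambda/\sqrt{pq}\le1$. By [19, Lemma 3.4],
$$\mathbb E\operatorname{tr}\exp\sum_iM_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{M_i}.$$
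Since $\mathbb Ee^{M_i}\preceq I+\mathbb EM_i^2$, the right side is at most $qe^{\lambda^2}$. By (4.2), the matrix $R=(Z-2\lambda\sigma I)_+$ satisfies $\mathbb E|R|^2\le\sigma^2qe^{-\lambda^2}=\varepsilon^4$.

Put $W=(2\lambda\sigma I-Z)_+=2\lambda\sigma I-Z+R$. Then $(x,W)\in K$, $\mathbb E|W|\le2\lambda\varepsilon+\varepsilon$, and
$$T(x,W)=\Big(\langle u+a,x\rangle,\ \sum_i(\mathbb Ex_i)B_i+QR\Big)+E(0,W).$$
The variable $\langle u+a,x\rangle$ has mean at most $2\varepsilon^2$ in absolute value and variance at most $4/n$. Hence $\mathbb E|T(x,W)|\le C\lambda\varepsilon^2$ for large $q$. Markov's inequality and normalization give $z$.

*The vector $y$.* Let $F:S^q\to S^q_0$ be the second component of $E(0,\cdot)$, and let $M=(I+QF^*)^{-1}$ on $S^q_0$. Both $M$ and $M^{-1}$ have norm at most 2. Fix an integer $k\ge4\lambda^2$. With independent standard Gaussian vectors $g_j\in\mathbb R^q$, now put
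$$W=\frac1{q\sqrt k}\sum_{j=1}^kg_jg_j^{\mathsf T},\qquad Z=MQW,\qquad y=(8\lambda\varepsilon,Z).$$
As $q\to\infty$, we have $\mathbb E|W-QW|\to0$, and $|W|\to1$ in probability. Also $\mathbb E\langle H,W\rangle^2=2|H|^2/q^2$ for $H\in S^q_0$. In particular, $\mathbb E|\langle b',y\rangle|\le8\lambda\varepsilon^2+o(1)$. Next,
$$T^*y=(8\lambda\varepsilon u+w,\ Z+F^*Z)+8\lambda\varepsilon E^*(1,0),\qquad w_i=\langle M^*B_i,W\rangle.$$
The traceless part of $Z+F^*Z$ is $QW$. Its remaining part has norm $|\langle M^*F(I/\sqrt q),W\rangle|$. So the expected distance from $Z+F^*Z$ to $W\in S^q_+$ tends to zero, uniformly in $E$.

For $H\in S^q_0$ with $\|H\|\le1/4$, diagonalization gives $\mathbb E\exp(g_1^{\mathsf T}Hg_1)\le\exp(2|H|^2)$. Since $|M^*B_i|\le2\varepsilon$ and $k\ge4\lambda^2$, we get $\mathbb E\exp(-\lambda w_i/\sigma')\le e^{\lambda^2}$ for $\sigma'=4\varepsilon/q$. The entries of $8\lambda\varepsilon u$ equal $2\lambda\sigma'$. So (4.2) gives
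$$\mathbb E|(8\lambda\varepsilon u+w)_-|^2\le n\sigma'^2e^{-\lambda^2}=16\varepsilon^4.$$
Thus $\mathbb E|(T^*y)_-|\le C\lambda\varepsilon^2$, while $|y|\ge1/4$ with probability tending to one. Markov's inequality and normalization complete (4.1). □

The second example shows that some hypothesis on the cone is needed.

**Example 4.2.** *Let $K=\{(x,t)\in\mathbb R^{m^2}\times\mathbb R:\sum_i|x_i|\le m^{1/8}t\}$ and $Y=\mathbb R^m$. Then every operator $T$ satisfies $\rho(T)\le3m^{-1/8}\|T\|$.*

**Proof.** Let $\|T\|=1$ and $a_i=T(e_i,0)$. Then $|a_i|\le1$ and $\sum_i|a_i|^2\le m$. Testing with $(e_i,m^{-1/8})$ for the shortest $a_i$ gives $\alpha(T)\le m^{-1/2}+m^{-1/8}$. For each unit vector $y$,
$$\beta(T)\le m^{1/8}\max_i|\langle y,a_i\rangle|+|\langle y,T(0,1)\rangle|.$$
Take $y$ with independent random entries $\pm m^{-1/2}$. Then $\mathbb E\sum_i\langle y,a_i\rangle^4\le3/m$, so $\beta(T)\le2m^{-1/8}+m^{-1/2}$. □

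## 5. Dimension-free margins II

In this section $X=L^2(\nu)$ is separable and infinite dimensional, $\nu$ is $\sigma$-finite, $K=L^2_+(\nu)$, and $Y$ is separable. After a change of density we may assume that $\nu$ is a probability measure. The comparison of $m$ with $n$ is replaced by the following alternative.

**Lemma 5.1.** *Let $\|A\|\le1$ and $0<\eta\le1$. At least one of the following holds.*

(i) *There are $x_k\in K$ with $x_k\rightharpoonup x$, $|x|\le1$, $|x_k-x|\to1$ and $A(x_k-x)\to0$.*

(ii) *There are $s_k\in K$ and unit vectors $y_k\rightharpoonup0$ with $s_k\rightharpoonup s$, $|s|\le17$ and $\limsup|A^*y_k-(s_k-s)|\le\eta$.*

*If $\dim Y<\infty$, then* (i) *holds with $x=0$.*

**Proof.** If $\dim Y<\infty$, take nonnegative unit vectors with disjoint supports.

Otherwise, pass to the Hilbert space ultrapowers $\tilde X,\tilde Y$ along a free ultrafilter on $\mathbb N$ [10]. The bounded sequences in $K$ define a self-dual cone $\tilde K$. Let $\Pi$ be the orthogonal projection of $\tilde X$ onto $X$; it sends a sequence to its weak limit along the ultrafilter. Let $Y_0\ne\{0\}$ be the orthogonal complement of $Y$ in $\tilde Y$. The operator $A_0=\tilde A(I-\Pi)$ maps into $Y_0$, and $A_0^*y=\tilde A^*y\in\ker\Pi$ for $y\in Y_0$.

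Put $\delta=\eta/2$. For a unit vector $v\in Y_0$, let $\xi$ minimize
$$|A_0\xi-v|^2+\delta^2|\xi|^2+64|\Pi\xi|^2$$
over $\tilde K$. The minimum is at most 1, so $|\xi|\le1/\delta$ and $|\Pi\xi|\le1/8$. With $y=A_0\xi-v$, optimality gives
$$\zeta=\tilde A^*y+\delta^2\xi+64\Pi\xi\in\tilde K,\qquad|\Pi\zeta|\le\delta+8,\qquad|(I-\Pi)\zeta-\tilde A^*y|\le\delta.$$
If $|y|\ge1/2$ for some $v$, division by $|y|$ gives (ii) along the ultrafilter.

Otherwise $|y|<1/2$ for every unit $v$. Repeating the construction on the residuals and summing, we write each unit $v\in Y_0$ as $A_0\xi$ with $\xi\in\tilde K$ and $|\Pi\xi|\le1/4$. Let $\xi^1,\xi^2$ correspond in this way to $v,-v$, and put $\xi=\xi^1+\xi^2$. Then $A_0\xi=0$, $|\xi|\ge|\xi^1|\ge1$ and $|\Pi\xi|\le1/2$. Division by $|(I-\Pi)\xi|$ gives (i) along the ultrafilter.

Bounded sets are weakly metrizable, so in either case we may pass to a subsequence with ordinary limits. □

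The next lemma uses the lattice structure. It shows that one vector $u$ nearly dominates the negative parts of infinitely many combinations.

**Lemma 5.2.** *Let $x_k\in K$, $|x_k|\le1$, $x_k\rightharpoonup x$ and $0<\tau\le1/2$. After passing to a subsequence, there is $u\in K$ with $|u|\le C\sqrt{\log(1/\tau)}$ such that*
$$\operatorname{dist}\Big(u+\sum_kt_k(x_k-x),\,K\Big)\le\tau$$
*for all finitely supported $t\ge0$ with $\sum_kt_k^2\le1$. If $x=0$ or $\nu$ is purely atomic, we may take $u=0$.*

**Proof.** The case $x=0$ is clear. In general, the subsequence splitting lemma [1, Section 5.2] gives a subsequence and disjoint sets $Z_k$ such that the functions $x_k^21_{Z_k^c}$ are uniformly integrable. Put $\xi_k=x_k1_{Z_k^c}-x$. Then $-x\le\xi_k\le x_k-x$ and $\xi_k\rightharpoonup0$, and the $\xi_k^2$ are uniformly integrable. It suffices to prove the estimate with $\xi_k$ in place of $x_k-x$.

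If $\nu$ is purely atomic, then $\xi_k\to0$ pointwise, and hence in norm. A subsequence with $\sum_k|\xi_k|\le\tau$ will do.

Otherwise, we may assume that $\xi_k^2\to v$ weakly in $L^1$, where $\int v\,d\nu\le2$. Put $w=(1+x^2+v)^{1/2}$, so that $|w|\le2$ and $\xi_k/w\ge-1$. Let $\lambda=3+2\sqrt{\log(1/\tau)}$.

We use a quadratic majorant, as in [3]. For $0\le a\le\lambda$, let $p_0+p_1r+p_2r^2$ interpolate $e^{-ar}$ at $r=-1$, and to first order at $r=1$. It majorizes $e^{-ar}$ for $r\ge-1$, because the third derivative of $e^{-ar}$ is nonpositive. Also $p_2\ge0$ and $p_0+p_2=\cosh a\le e^{a^2/2}$. Hence, for bounded $f\ge0$,
$$\int fe^{-a\xi_k/w}w^2\,d\nu\le e^{a^2/2}\int fw^2\,d\nu+o(1)\qquad(k\to\infty).\tag{5.1}$$

Suppose that $k_1,\dots,k_{j-1}$ have been chosen. The functions $f=\exp(-\lambda\sum_{i<j}t_i\xi_{k_i}/w)$, with $0\le t_i\le1$, form a uniformly bounded family that is compact in measure. By uniform integrability of $w\xi_k$ and $\xi_k^2$, the error in (5.1) is uniform over this family and over $a$. Choose $k_j>k_{j-1}$ to make it at most $2^{-j}$. By induction, $z=\sum_jt_j\xi_{k_j}$ satisfies
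$$\int e^{-\lambda z/w}w^2\,d\nu\le5e^{\lambda^2/2}$$
for all admissible $t$. Put $u=\lambda w$. Since $(r_-)^2\le\lambda^{-2}e^{-\lambda r}$ for real $r$,
$$|(u+z)_-|^2\le5\lambda^{-2}e^{-\lambda^2/2}\le\tau^2.\qquad\square$$

Define $\varphi(\varepsilon)=\varepsilon$ if $\nu$ is purely atomic or $\dim Y<\infty$, and $\varphi(\varepsilon)=\varepsilon^2/\sqrt{\log(e/\varepsilon)}$ otherwise.

**Theorem 5.1.** *Let $K=L^2_+(\nu)$ and $Y$ be as above, $\|A\|\le1$ and $0<\varepsilon\le1$. Then there is $T$ with*
$$\|T-A\|\le\varepsilon,\qquad\rho(T)\ge\gamma\varphi(\varepsilon).$$

**Proof.** Apply Lemma 5.1 with $\eta=\varepsilon/40$. The resulting sequence in $K$ is eventually bounded by 20. After scaling, Lemma 5.2 applies to it with error at most $\eta$ and $|u|\le L=C\sqrt{\log(e/\varepsilon)}$. Its conclusion persists along further subsequences. Below, $t$ ranges over the nonnegative vectors in the unit ball of $\ell_2$.

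*Case* (i). Passing to a subsequence, we find orthonormal $f_k$ with $\sum_k|x_k-x-f_k|\le\eta$ and $\sum_k|Af_k|\le\eta$. Then
$$\operatorname{dist}\Big(u+\sum_kt_kf_k,\,K\Big)\le2\eta.$$
Let $(v_j)$ be an orthonormal basis of $Y$. Define $J=\sum_jv_j\otimes(f_{2j}-f_{2j-1})$ and $T_0=A+\varepsilon J/4$. Then $\|T_0-A\|\le\varepsilon/2$.

Given a unit vector $y$, choose $t$ with $J\sum_kt_kf_k=-y$. Then choose $z$ within $2\eta$ of $\sum_kt_kf_k$ with $u+z\in K$. We have $|z|\le2$ and
$$-\langle T_0^*y,z\rangle\ge\varepsilon/4-\eta-4\eta=\varepsilon/8.$$
Since $u+z/2\in K$, condition (Q2) holds for $T_0$ with $\delta=\varepsilon/16$.

*Case* (ii). Passing to a subsequence, we find orthonormal $g_k$ with $|g_k-y_k|\to0$. The vectors $r_k=A^*g_k-(s_k-s)$ tend weakly to zero, and $\limsup|r_k|\le\eta$. Along a further subsequence they are so nearly orthogonal that $|\sum_kt_kr_k|\le2\eta$. Hence
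$$\operatorname{dist}\Big(u+A^*\sum_kt_kg_k,\,K\Big)\le3\eta.$$
Let $(e_j)$ be an orthonormal basis of $X$. Define $J=\sum_j(g_{2j}-g_{2j-1})\otimes e_j$ and $T_0=A+\varepsilon J/4$. Again $\|T_0-A\|\le\varepsilon/2$.

Given a unit vector $x\in K$, choose $y=\sum_kt_kg_k$ with $J^*y=x$. Then
$$|T_0x|\ge\langle y,T_0x\rangle\ge\varepsilon/4-\langle u,x\rangle-3\eta.$$
So (Q1) holds for $T_0$ with $\delta=\varepsilon/16$.

If $u=0$, these conditions say that $\beta(T_0)\ge\delta$ and $\alpha(T_0)\ge\delta$, respectively. This covers purely atomic $\nu$ and finite dimensional $Y$. Otherwise we apply Proposition 3.1. In all cases we obtain $T$ within $\varepsilon$ of $A$ such that
$$\begin{aligned}&\alpha(T)\ge\gamma\varepsilon\ \text{ or }\ \beta(T)\ge\gamma\varphi(\varepsilon)&&\text{in case (i)},\\&\beta(T)\ge\gamma\varepsilon\ \text{ or }\ \alpha(T)\ge\gamma\varphi(\varepsilon)&&\text{in case (ii)}.\end{aligned}\tag{5.2}$$
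This proves the theorem. □

**Corollary 5.1.** *For $K=L^2_+(\nu)$ and $Y$ as above, the conclusions of Theorem 4.2 hold with $\varphi(\varepsilon)$ in place of $\varepsilon^2$.*

**Proof.** The cone $K\times\mathbb R_+$ is obtained by adding an atom to $\nu$. If (i) holds for $A$, then it holds for $D_d/3$, because $\langle c,x_k-x\rangle\to0$. If (ii) holds for $A$, then it holds for $P_d/3$, because $\langle b,y_k\rangle\to0$. Now repeat the proof of Theorem 4.2, with the two lines of (5.2) in place of Theorem 4.1(b) and (a). □

## 6. Conclusion

We have bounded the distance to ill-posedness that can always be reached by changing data of norm at most one by $\varepsilon$. Table 1 collects the results. All constants are absolute.

Table 1
Guaranteed distance to ill-posedness

| Cone $K$ | Constraints | Guaranteed | Limitation |
|---|---|---|---|
| Symmetric, finite dimensional | any number | $\gamma\varepsilon^2$ | at most $C\varepsilon^2\sqrt{\log(1/\varepsilon)}$ in Example 4.1 |
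| $L^2_+$, separable, infinite dimensional | finitely many | $\gamma\varepsilon$ | optimal order (take $d=0$) |
| $\ell_2^+$ | $Y$ separable | $\gamma\varepsilon$ | optimal order (take $d=0$) |
| $L^2_+$, separable, infinite dimensional | $Y$ separable | $\gamma\varepsilon^2/\sqrt{\log(e/\varepsilon)}$ | sharpness not known |

For general closed convex cones, Example 4.2 rules out any dimension-free bound on the margins.

Several questions remain. We have not closed the logarithmic gap between Theorem 4.1 and Example 4.1. That example combines an orthant with a semidefinite block, so the best exponent for linear programming alone may be smaller than 2. Lemma 5.2 is commutative, and our results do not cover the cone of positive Hilbert–Schmidt operators with infinitely many constraints. Finally, the perturbation in Corollary 4.1 is explicit, but we do not know whether the one in Theorem 4.2 can be found in polynomial time.
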